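# When Recursive D-Optimal Probing of Closed-Loop ARMAX Systems Equals Coin Tossing, and How Far It Can Be Improved

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Zachariah, Wigren and Stoica recently proposed a closed-form probing signal that optimizes the D-criterion one step ahead, under limits on the signal and on the output perturbation. We determine its asymptotic information matrix for two classes of loops: low-order FIR controllers with only the input limit active, and minimum variance controllers with only the perturbation limit active. We assume a zero reference, correctly evaluated limits and consistent gradient estimates (automatic for ARX models). In both classes, the information matrix converges almost surely to the one obtained by tossing a fair coin between the two ends of the feasible interval. For coprime plants at low noise, the best admissible signal increases its determinant by an explicit function of the poles, up to constants that depend only on the model order. This gain is unbounded. For a first-order loop we also prove that a receding-horizon design needs a horizon proportional to the time constant to avoid such a loss.

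## 1 Introduction

An informative input can be generated online by choosing each sample to reduce the next error covariance as much as possible. The idea has a long history in system identification [2,3,4] and remains in use because it is cheap [5]. Hu, Zachariah, Wigren and Stoica [1] developed it for ARMAX systems under a fixed controller, with hard limits on the probing signal and on the resulting output perturbation. They derived a closed-form solution and gave conditions for informativeness. In their simulations, the accuracy matches that of a pseudorandom binary signal (PRBS), which they regard as essentially a performance limit.

In static regression, one-step D-optimal selection converges to the D-optimal design [6], and tight finite-budget guarantees for greedy A-optimal selection were recently obtained [7]. In dynamic systems, an input also affects later regressors, so these results do not apply. It is known that optimized inputs can be far better than noise for slow systems [8]. To our knowledge, it has not been determined where the one-step rule lies between the two.

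In this paper, we show that it can lie exactly at the noise end. For a zero reference and consistent gradient estimates, we contribute:

- A bound on the distance between the information matrix of the design in [1] and that of white probing (Theorem 1). The distance *vanishes* for low-order FIR controllers under the input limit alone, and for minimum variance controllers under the perturbation limit alone (Corollary 1).
- Upper and lower bounds on the possible improvement in *every* such loop with a coprime plant. At low noise, they match up to constants that depend only on the model order (Theorem 2).
- A loop with both limits active in which the design is recursively feasible but not informative (Proposition 1).
- A lower bound on the planning horizon in a first-order loop. With Gaussian noise, no perturbation limit and a pole tending to one, planning $T$ steps ahead is worth exactly as much as a random binary signal with clock period $2T-1$ (Theorem 3).

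The mechanism is related to Atkinson's rule for balancing covariates in clinical trials [9], with the input in the role of the treatment. The algorithm in [10] also produces white binary signals recursively, but there whiteness is the stated objective. Our proofs use the log-determinant summation of [11], the pole kernel of [12] and the Gaussian rounding used in [13].

Section 2 states the problem. Section 3 analyzes the one-step design, and Section 4 bounds the possible improvement.

*Notation:* $q^{-1}$ is the unit delay, and degrees refer to powers of $q^{-1}$. A polynomial is monic if its constant term is 1, and stable if its zeros in $q$ lie in the open unit disc. We write $\|\cdot\|_1$ for the $\ell_1$-norm of an impulse response, $\|\cdot\|_\infty$ for the peak gain, and $\int$ for the average over the unit circle. Asymptotic statements about signals hold almost surely.

## 2 Problem formulation

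Consider the loop
$$
A(q)y_t=B(q)u_t+C(q)e_t,\qquad u_t=-K(q)y_t+d_t, \tag{1}
$$
where $K=L/M$ and $d_t$ is the probing signal. The polynomials $A$, $C$ and $M$ are monic, and the model orders of $A$ and $C$ are $n_a$ and $n_c$. The polynomial $B=\sum_{i=1}^{n_\beta}\beta_iq^{-i}$ includes the delay, and its first nonzero coefficient is $g=\beta_k$. The reference is zero, and all signals vanish for $t\le0$.

**Assumption 1 (Regularity).** The innovations $e_t$ are i.i.d. with mean zero and variance $\lambda>0$, and $e_{t+1}$ is independent of everything up to time $t$. The polynomials $A,B,C$ have no common factor, $\deg A=n_a\ge1$, and $C$ and $AM+BL$ are stable.

Let $u^0$ and $y^0$ be the signals without probing. The perturbation is $\delta=y-y^0=G_d\,d$, where $G_d=BM/(AM+BL)$. A probing signal is *admissible* if
$$
|d_t|\le d_{\max},\qquad |\delta_t|\le\delta_{\max}\qquad\text{for all }t.
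$$

With $(u^f,y^f,e^f)=C^{-1}(u,y,e)$, the gradient of the predictor of $y_{t+1}$ is
$$
\psi_t=[u^f_t\ \cdots\ u^f_{t-n_\beta+1}\ \ {-y^f_t}\ \cdots\ {-y^f_{t-n_a+1}}\ \ e^f_t\ \cdots\ e^f_{t-n_c+1}]^\top .
$$
(It is indexed by $t+1$ in [1].) We split it as $\psi_t=[\tau_t\ \ \xi_t^\top]^\top$ with $\tau_t=u_t^f$. The object of study is the normalized information matrix
$$
\mathcal I_N=\frac1N\sum_{t=1}^N\psi_t\psi_t^\top .
$$

The design in [1] uses an estimate $\widehat\psi_t$, in which $d_t$ enters only as an additive term of $\widehat\tau_t$. With $R_0\succ0$ and $R_t^{-1}=R_{t-1}^{-1}+\widehat\psi_t\widehat\psi_t^\top$, the *one-step design* is
$$
d_t\in\arg\max_{d_{l,t}\le d_t\le d_{u,t}}\ \widehat\psi_t^\top R_{t-1}\widehat\psi_t . \tag{2}
$$
The interval consists of the values for which $|d_t|\le d_{\max}$ and $|\delta_{t+k}|\le\delta_{\max}$. Its half-width is denoted $w_t$. If it is empty, then $d_t=0$ and we put $w_t=0$. Ties may be broken arbitrarily.

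**Assumption 2 (Gradient estimates).** $N^{-1}\sum_{t\le N}\|\widehat\psi_t-\psi_t\|^2\to0$.

For ARX models we have $\widehat\psi_t=\psi_t$, whatever the estimator does. For ARMAX models, the assumption holds when the parameter estimates converge to the true values. The errors in $\widehat e_t$ and $\widehat\psi_t$ are then outputs of a filter whose coefficients tend to those of $1/C$, driven by signals that vanish in mean square.

Assumptions 1 and 2 are in force throughout. Lemma 1 and Theorem 1 allow the intervals to be computed from any model. In the later results, they are computed from the true $G_d$.

Since $d_t$ is bounded and the loop is stable, $\mathcal I_N$ is bounded and $\max_{t\le N}\|\psi_t\|^2=o(N)$. We also use the martingale strong law [14]: if $z_t$ is known at time $t$ and $\sum_{t\le N}z_t^2=O(N)$, then $\sum_{t\le N}z_te_{t+1}=o(N)$.

## 3 Analysis

We first show that (2) makes the input hard to predict from the other regressors. We then show that this property can determine the whole information matrix.

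### 3.1 Unpredictability of the designed input

Let $\Xi_t$ be the block of $R_t^{-1}$ that corresponds to $\widehat\xi_t$.

**Lemma 1.** *Under (2), for every $N$ and every vector $\kappa$,*
$$
\begin{bmatrix}1\\ \kappa\end{bmatrix}^\top R_N^{-1}\begin{bmatrix}1\\ \kappa\end{bmatrix}\ \ge\ \sum_{t=1}^Nw_t^2-d_{\max}^2\log\frac{\det\Xi_N}{\det\Xi_0}. \tag{3}
$$

**Proof.** The minimum of the left-hand side over $\kappa$ is the Schur complement $s_N=\det R_N^{-1}/\det\Xi_N$. Let $\kappa_N$ be the minimizer, and define
$$
r_t=\widehat\tau_t+\kappa_{t-1}^\top\widehat\xi_t,\qquad l_t=\widehat\xi_t^\top\Xi_{t-1}^{-1}\widehat\xi_t .
$$
Block inversion gives
$$
\widehat\psi_t^\top R_{t-1}\widehat\psi_t=l_t+r_t^2/s_{t-1}.
$$
Here $l_t$ does not depend on $d_t$, while $r_t$ equals $d_t$ plus a fixed quantity. Hence (2) maximizes $|r_t|$ over an interval of half-width $w_t$, and so $|r_t|\ge w_t$.

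Applying the matrix determinant lemma to both $R_t^{-1}$ and $\Xi_t$, we obtain
$$
s_t=s_{t-1}\frac{1+l_t+r_t^2/s_{t-1}}{1+l_t}=s_{t-1}+\frac{r_t^2}{1+l_t}.
$$
Since $1/(1+l)\ge1-\log(1+l)$ and $w_t\le d_{\max}$, the increment is at least $w_t^2-d_{\max}^2\log(1+l_t)$. Summing, and using $1+l_t=\det\Xi_t/\det\Xi_{t-1}$, gives (3). ∎

### 3.2 Comparison with white probing

**Definition 1 (White benchmark).** Let $w>0$. Let $X$ be monic with $\deg X<n_\beta$, and let $\deg Y<n_a$. Suppose that $D=AX+BY$ is stable, and define
$$
v_t=X(q)u^f_t+Y(q)y^f_t .
$$
The *white benchmark* $\mathcal I_\circ$ is the stationary covariance of $\psi_t$ when the plant is driven so that $v_t$ is a sequence of fair coin tosses $\pm w$, independent of $e$.

The degree conditions mean that $v_t$ equals $\tau_t$ plus a linear function of $\xi_t$. We may therefore use $(v_t,\xi_t)$ as coordinates for $\psi_t$. The identities $Ay^f=Bu^f+e$ and $Ce^f=e$ give a state equation
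$$
\xi_{t+1}=F\xi_t+b\,v_t+b_e\,e_{t+1}, \tag{4}
$$
which holds *whatever the controller and the probing signal are*.

A nonzero eigenvalue of $F$ yields an exponential solution of $Ay^f=Bu^f$, $Xu^f+Yy^f=0$ and $Ce^f=0$. It is thus a zero of $D$ or $C$, so $F$ is stable. In these coordinates $\mathcal I_\circ=\operatorname{diag}(w^2,W)$, where
$$
W=FWF^\top+w^2bb^\top+\lambda b_eb_e^\top . \tag{5}
$$

We have $W\succ0$. Indeed, a null vector gives a relation $X'u^f+Y'y^f+Z'e^f=0$ with $\deg Y'<n_a$. In the benchmark experiment, $(u^f,e)$ has a nonsingular spectrum at almost all frequencies, so $X'A+Y'B=0$ and $Y'C+Z'A=0$. By Assumption 1, $A$ divides $Y'$. Hence $Y'=0$, and then $X'=Z'=0$.

Let $\mu$ be the smallest number such that $\sum_{j\ge1}F^jW(F^j)^\top\preceq\mu W$. It measures the memory of the benchmark and does not depend on the actual controller.

**Theorem 1.** *Consider the design (2), with any stabilizing controller and any limits. Fix a white benchmark, let $p_N=N^{-1}\sum_{t\le N}v_t^2$ and $\omega_N=N^{-1}\sum_{t\le N}w_t^2$, and define $\eta\ge0$ by*
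$$
\eta^2=\limsup_{N\to\infty}\frac{\max(p_N,w^2)-\min(\omega_N,w^2)}{w^2}.
$$
*Then*
$$
\limsup_{N\to\infty}\big\|\mathcal I_\circ^{-1/2}\mathcal I_N\mathcal I_\circ^{-1/2}-I\big\|\ \le\ \big(1+2(1+\sqrt\mu)\,\eta\big)^2-1. \tag{6}
$$

**Proof.** The left-hand side is invariant under linear changes of coordinates, so we may take $w=1$ and $W=I$. Consider a subsequence along which $\omega_N\to\omega$ and
$$
\mathcal I_N\to\mathcal I=\begin{bmatrix}p&c^\top\\ c&V\end{bmatrix}
$$
in the coordinates $(v,\xi)$.

By Assumption 2, $R_N^{-1}/N-\mathcal I_N\to0$, and the logarithm in (3) is $O(\log N)$. Lemma 1 therefore gives $p+2\kappa^\top c+\kappa^\top V\kappa\ge\omega$ for all $\kappa$. It follows that
$$
p\ge\omega,\qquad cc^\top\preceq(p-\omega)V .
$$
By the definition of $\eta$,
$$
|p-1|\le\eta^2,\qquad \|c\|^2\le\eta^2\|V\|. \tag{7}
$$

Next, average the outer product of (4) with itself. The cross terms with $e_{t+1}$ and the boundary terms vanish in the limit, leaving
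$$
V=FVF^\top+Fcb^\top+bc^\top F^\top+p\,bb^\top+\lambda b_eb_e^\top .
$$
Subtract (5) and iterate. For any unit vector $x$, this gives
$$
x^\top(V-I)x=\sum_{j\ge0}\Big[(p-1)(x^\top F^jb)^2+2(x^\top F^{j+1}c)(x^\top F^jb)\Big].
$$
By (5), $\sum_j(x^\top F^jb)^2\le1$. By the definition of $\mu$, $\sum_j(x^\top F^{j+1}c)^2\le\mu\|c\|^2$. The Cauchy–Schwarz inequality then yields
$$
\|V-I\|\le\eta^2+2\sqrt\mu\,\|c\| .
$$

Put $\chi^2=1+\|\mathcal I-I\|$, so that $\|c\|\le\eta\chi$ by (7). Adding the norms of the diagonal and off-diagonal parts of $\mathcal I-I$, we find
$$
\chi\big(\chi-(1+2\sqrt\mu)\eta\big)\le1+\eta^2\le(1+\eta)^2 .
$$
Hence $\chi\le1+2(1+\sqrt\mu)\eta$. Since $(\mathcal I_N,\omega_N)$ is bounded and the subsequence was arbitrary, (6) follows. ∎

### 3.3 Loops in which the design equals coin tossing

Write $B=gq^{-k}B_0$, and let $C=AQ+q^{-k}Y_0$ with $\deg Q<k$ be the usual minimum variance identity [15]. We consider two classes of loops.

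**(I) Input limit active.** Here $K=L$ is a polynomial, $n_c<n_\beta$, and either $L=0$ or $n_c+\deg L<n_a$. Moreover, $\delta_{\max}\ge d_{\max}\|G_d\|_1$. We take
$$
X=C,\qquad Y=CL,\qquad w=d_{\max},\qquad\text{so that}\quad D=C(A+BL).
$$

**(II) Perturbation limit active.** Here $n_c<n_a+k$, the polynomial $QB_0$ is stable, and $K=Y_0/(gQB_0)$ is the minimum variance controller. Moreover, $d_{\max}\ge\delta_{\max}\|C/(gQB_0)\|_1$. We take
$$
X=QB_0,\qquad Y=Y_0/g,\qquad w=\delta_{\max}/|g|,\qquad\text{so that}\quad D=CB_0. \tag{8}
$$

Class (I) contains every stable ARX loop with a proportional controller and a sufficiently loose perturbation limit.

**Corollary 1.** *In classes (I) and (II), the one-step design satisfies*
$$
\boxed{\ \lim_{N\to\infty}\mathcal I_N=\lim_{N\to\infty}R_N^{-1}/N=\mathcal I_\circ\ }
$$
*The same limit is obtained by choosing $d_t\in\{d_{l,t},d_{u,t}\}$ with a fair coin.*

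**Proof.** In (I), $v_t=u_t+Ly_t=d_t$. In (II), $v_t=(X/C)d_t$ and $G_d=gq^{-k}X/C$, so $v_t=\delta_{t+k}/g$. In each case, the condition on the limits says that the other limit is implied by $|v_t|\le w$ for all $t$. The feasible interval is therefore exactly $\{|v_t|\le w\}$. Both rules select an endpoint, so $v_t^2=w_t^2=w^2$. Theorem 1 with $\eta=0$ gives the first claim, and Definition 1 gives the second. ∎

In both classes $v\equiv0$ without probing, so probing is needed for identification. Optimizing its sign, however, has no effect on the limiting information matrix.

Theorem 1 also applies to other controllers, and to experiments in which both limits are active at times. Let $f$ be the upper limiting fraction of time at which $w_t<w$.

**Corollary 2.** *Let $K$ be any stabilizing controller.*

*(a) Suppose that $A$ is stable and $n_c<n_\beta$. The benchmark $X=C$, $Y=0$, $w=d_{\max}$ is open-loop coin tossing. For it, (6) holds with*
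$$
\eta^2\le\big(\|S\|_\infty+\sigma_u/d_{\max}\big)^2-1+f,
$$
*where $S=AM/(AM+BL)$ and $\sigma_u^2$ is the stationary variance of $u^0$.*

*(b) Suppose that $B_0$ is stable, $n_c<n_a+k$, and the feasible interval is never empty. For the benchmark (8), (6) holds with*
$$
\eta^2\le\big(1+\sigma_y/\delta_{\max}\big)^2-1+f,
$$
*where $\sigma_y^2$ is the stationary variance of $y^0_t-Q(q)e_t$, that is, the excess over minimum variance.*

**Proof.** In both cases $\liminf\omega_N\ge(1-f)w^2$. In (a), $v=u=Sd+u^0$ and $\|S\|_\infty\ge S(\infty)=1$. In (b), (1) and the identity for $C$ give
$$
gv_t=y_{t+k}-Qe_{t+k}=\delta_{t+k}+(y^0_{t+k}-Qe_{t+k}).
$$
Now bound $\sqrt{p_N}$ by the triangle inequality. ∎

**Remark 1.** Corollary 2 covers integral action, but its bound is useful only when $\eta$ is small. The simulations in [1] use PI controllers and a nonzero reference, and so lie outside Corollary 1. We do not claim exact equivalence for them.

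## 4 Limits of improvement

We now compare the one-step design with the best admissible signal, and then ask whether a longer horizon closes the gap.

### 4.1 The best admissible signal

Let $m=n_a+n_\beta$. Factor $D=\prod_{i=1}^{m-1}(1-\rho_iq^{-1})$, where some $\rho_i$ may be zero, and define
$$
\Pi=\prod_{i=1}^{m-1}\frac1{1-|\rho_i|^2}.
$$

**Theorem 2.** *Consider a loop in class (I) or (II), with $A$ and $B$ coprime.*

*(a) For every $\lambda>0$, every admissible probing signal, adaptive or not, satisfies*
$$
\limsup_{N\to\infty}\frac{\det\mathcal I_N}{\det\mathcal I_\circ}\le 8^{m-1}\,\Pi .
$$

*(b) There is an admissible signal, independent of $e$ and of $\lambda$, for which $\mathcal I_N$ has a limit $\mathcal I_*$ and*
$$
\lim_{\lambda\to0}\frac{\det\mathcal I_*}{\det\mathcal I_\circ}\ge\Big(\frac2{\pi m}\Big)^m\Pi .
$$

**Proof.** As shown in Corollary 1, a signal is admissible exactly when $|v_t|\le w$ for all $t$.

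We have $F=\operatorname{diag}(F_1,F_c)$, where $F_c$ acts on the entries $e^f$, which are driven by $e$ alone. When $e\equiv0$, we have $u^f=Ax$ and $y^f=Bx$ with $x=v/D$. The first $m$ entries of $\psi_t$ then equal $U[x_t\ \cdots\ x_{t-m+1}]^\top$, where $U$ is a Sylvester matrix and is nonsingular by coprimeness. Those that belong to $\xi_t$ do not involve $x_t$. Hence $F_1$ is similar to a companion matrix with eigenvalues $\rho_i$.

(a) Order $\xi$ with the entries $e^f$ first, and multiply it by the inverse of the lower Cholesky factor of $W$. Then $W=I$, and $F$ is block lower triangular. A unitary change of the last $m-1$ coordinates makes the second diagonal block triangular, with diagonal entries $\rho_i$.

Put $\Gamma=[wb\ \ \sqrt\lambda\,b_e]$ and $J=(zI-F)^{-1}$ for $|z|=1$. By (5), $\Gamma\Gamma^*=I-FF^*$, and therefore
$$
J\Gamma\Gamma^*J^*=I+FJ+(FJ)^* .
$$
The last $m-1$ diagonal entries of this matrix are the Poisson kernels
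$$
P_{\rho_i}(z)=\frac{1-|\rho_i|^2}{|z-\rho_i|^2}\le\frac4{1-|\rho_i|^2}.
$$
The corresponding coordinates of $\xi$ are obtained by passing $(v_{t-1}/w,\ e_t/\sqrt\lambda)$ through the rows of $J\Gamma$. This input has limiting mean square at most 2. By Parseval's relation, the coordinate associated with $\rho_i$ has limiting mean square at most $8/(1-|\rho_i|^2)$.

The first $n_c$ coordinates depend on $e$ alone and have limiting mean square 1. Also, $v_t^2\le w^2$. Hadamard's inequality now gives (a).

(b) Let $v$ be stationary, ergodic and independent of $e$, and let $v/w$ have spectral density $\Phi$. Let $\mathcal T(\Phi)$ be the covariance of $[x_t\ \cdots\ x_{t-m+1}]^\top$. Then
$$
\mathcal I_*=\operatorname{diag}\big(U\mathcal T(\Phi)U^\top,\,0\big)+\lambda\mathcal I_e .
$$
Here $\mathcal I_e$ does not depend on $\Phi$, and its lower right $n_c\times n_c$ block is nonsingular. The case $\Phi\equiv1$ gives $\mathcal I_\circ$. As $\lambda\to0$, the ratio in (b) thus tends to
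$$
\frac{\det\mathcal T(\Phi)}{\det\mathcal T(1)}=\det\Big[\int\phi_i\overline{\phi_j}\,\Phi\Big]_{i,j=1}^m, \tag{9}
$$
where $\phi_1,\dots,\phi_m$ is any orthonormal basis of $\{Z/D:\deg Z<m\}$.

The sum $\mathcal K=\sum_j|\phi_j|^2$ does not depend on the basis. The Takenaka–Malmquist basis shows that $\mathcal K=\sum_{i=0}^{m-1}P_{\rho_i}$ with $\rho_0=0$; see [12].

Now take $v_t=w\operatorname{sign}\zeta_t$, where $\zeta$ is a stationary Gaussian process with unit variance and spectral density $\mathcal K/m$. This signal is admissible and ergodic. If $\zeta$ has autocorrelations $a_j$, then $v/w$ has autocorrelations $(2/\pi)\arcsin a_j$. The series of $\arcsin$ has nonnegative coefficients, and each power of $(a_j)$ is a positive semidefinite sequence. Hence $\Phi\ge2\mathcal K/(\pi m)$.

Choose the basis so that the matrix in (9) is diagonal. By Jensen's inequality, the logarithm of (9) is at least
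$$
\sum_j\int|\phi_j|^2\log\Phi=\int\mathcal K\log\Phi\ \ge\ m\log\frac2{\pi m}+\sum_{i}\int P_{\rho_i}\log P_{\rho_i}.
$$
By Poisson's formula, $\int P_\rho\log P_\rho=-\log(1-|\rho|^2)$. This proves (b). ∎

By Corollary 1, $\Pi$ is the factor by which the determinant achieved by (2) can be improved at low noise, up to constants that depend only on $m$. It is large whenever there is a slow or lightly damped closed-loop pole in class (I), or a plant zero near the unit circle in class (II).

### 4.2 Interaction of the two limits

When both limits are active, the loss can be infinite even if all closed-loop poles are at the origin.

**Proposition 1.** *Let $B=q^{-1}-2q^{-2}$, $A=1-B/4$, $C=1$ and $K=1/4$, with $n_a=n_\beta=2$ and $d_{\max}=\delta_{\max}=1$. The limits are recursively feasible, and some admissible signal gives $\lim\mathcal I_N\succ0$. Under (2), however, the smallest eigenvalue of $\sum_{t\le N}\psi_t\psi_t^\top$ stays bounded.*

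**Proof.** Since $A+BK=1$, we have $\delta_{t+1}=d_t-2d_{t-1}$. The choice $d_t=d_{t-1}$ is always feasible. Coin tosses $\pm1/3$ are admissible and give a white benchmark, which is nonsingular.

Under (2), $d_1=\pm1$. If $d_{t-1}=\pm1$, the feasible interval is the single point $d_{t-1}$, so the signal stays constant. Thus $(1-q^{-1})(u_t+y_t/4)=d_t-d_{t-1}$ vanishes for $t\ge2$. This is a fixed nonzero linear function of $\psi_t$. ∎

These limits satisfy the feasibility condition of [1, Proposition 1]. The excitation argument of [1, Proposition 2] uses a positive lower bound on $d_{u,t}-d_{l,t}$. The example shows that recursive feasibility does not provide such a bound.

### 4.3 Longer horizons

Consider the integrator $y_{t+1}=y_t+u_t+e_{t+1}$, with $n_a=n_\beta=1$, $n_c=0$, $K=1-a$ and $d_{\max}=1$. Then
$$
y_{t+1}=ay_t+d_t+e_{t+1},\qquad \delta_{t+1}=a\delta_t+d_t,\qquad \tfrac12\le a<1. \tag{10}
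$$
Every $\delta_{\max}>0$ is recursively feasible, since $d_t=0$ is always allowed. Coin tosses $\pm1$ give $\det\mathcal I_\circ=(1+\lambda)/(1-a^2)$.

The *$T$-step design* chooses a plan $(d_t,\dots,d_{t+T-1})$ that maximizes
$$
\sum_{j=0}^{T-1}\psi_{t+j|t}^\top R_{t-1}\psi_{t+j|t}
$$
subject to both limits over the horizon, and applies its first sample. Here $\psi_{t+j|t}$ is predicted with the true model and zero future noise. The case $T=1$ is (2).

**Theorem 3.** *Consider the loop (10) and a horizon $T\ge1$.*

*(a) Let $\lambda\le1-a^2$. For every $\delta_{\max}$, the $T$-step design satisfies*
$$
\limsup_{N\to\infty}\det\mathcal I_N\le\frac{6T}{1-a}.
$$
*If $4\le\delta_{\max}\le1/(2(1-a))$, a deterministic admissible signal achieves*
$$
\liminf_{N\to\infty}\det\mathcal I_N\ge\delta_{\max}^2/6 .
$$

*(b) Let $\delta_{\max}=\infty$, let $e$ be Gaussian, and fix $T$, $\lambda>0$ and $\epsilon>0$. For all $a$ sufficiently close to 1, every limit point of $\det\mathcal I_N/\det\mathcal I_\circ$ under the $T$-step design lies within $\epsilon$ of*
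$$
\frac{2T-1+\lambda}{1+\lambda}.
$$

**Proof.** We prove (a) here and (b) in Appendix A. Use $(d_t,y_t)$ as coordinates for $\psi_t$, which preserves both the criterion and the determinant. Write
$$
\frac1tR_{t-1}^{-1}=\begin{bmatrix}p_t&c_t\\c_t&V_t\end{bmatrix}.
$$
Then $p_t\le1+o(1)$ and $(t+1)c_{t+1}=tc_t+d_ty_t$. Squaring (10) and averaging gives
$$
(1-a^2)V_t=p_t+\lambda+2ac_t+o(1). \tag{11}
$$
It therefore suffices to bound $c_t$.

*Step 1: a summation argument.* Suppose that, for all large $t$,
$$
c_t\ge\gamma\ \Longrightarrow\ d_ty_t\le\gamma+z_t,\qquad\text{where}\quad\max_{s\le N}\sum_{t=s}^Nz_t\le\sigma N+o(N) \tag{12}
$$
and $\sigma\ge0$. We claim that $\limsup c_t\le\gamma+\sigma$.

Let $s\le N$ be the last time with $c_s<\gamma$, or a fixed large time if there is no later one. Summing the increments of $tc_t$ from $s$ gives
$$
(N+1)c_{N+1}\le\gamma N+|y_s|+\sigma N+o(N).
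$$
Since $\max_{s\le N}|y_s|=o(N)$, the claim follows.

*Step 2: reversing the first move.* Let $x_j$ be the predicted outputs, with $x_0=y_t$. The criterion is a positive multiple of
$$
\sum_{j=0}^{T-1}\big(V_td_{t+j}^2-2c_td_{t+j}x_j+p_tx_j^2\big).
$$
For $j\ge1$, write $x_j=\bar x_j+a^{j-1}d_t$, where $|\bar x_j-a^jy_t|\le j-1$. Replacing $d_t$ by $-d_t$, with the rest of the plan fixed, changes the sum by $-4d_t\Lambda_t$, where
$$
\Lambda_t=-c_ty_t+\sum_{j=1}^{T-1}a^{j-1}(p_t\bar x_j-c_td_{t+j}).
$$
Put $h=\sum_{j=1}^{T-1}a^{2j-1}\le T-1$. For large $t$, we have $p_th\le T$ and
$$
\big|\Lambda_t-(p_th-c_t)y_t\big|\le T^2/2+|c_t|T. \tag{13}
$$

If the reversed plan is feasible, optimality gives $d_t\Lambda_t\ge0$. When $c_t\ge5T/2$, (13) then implies
$$
d_ty_t\le\frac{T^2/2+c_tT}{c_t-T}\le2T .
$$

The reversed plan is feasible whenever $d_t\delta_t\ge T$. To see this, assume by symmetry that $d_t>0$, so that $\delta_{\max}\ge\delta_t\ge T$. Reversal lowers all planned perturbations, and they remain at least $-T\ge-\delta_{\max}$. Hence, if the reversed plan is infeasible, then $d_ty_t<T+|y_t^0|$.

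*Step 3: the upper bound.* By Step 2, (12) holds with $\gamma=5T/2$ and $z_t=|y_t^0|$. We may take $\sigma=1$, because $y^0$ has stationary variance $\lambda/(1-a^2)\le1$. So $\limsup c_t\le5T/2+1$, and (11) gives
$$
\limsup\det\mathcal I_N\le\limsup V_N\le\frac{5T+4}{1-a^2}\le\frac{6T}{1-a}.
$$

*Step 4: a better signal.* Set $d_t=1$ if $a\delta_t+1\le\delta_{\max}$, and $d_t=-1$ otherwise. An input $+1$ raises $\delta_t$ by at least $1/2$, and an input $-1$ leaves it above $\delta_{\max}-2$. The signal is thus admissible, and eventually $\delta_{\max}/2\le\delta_t\le\delta_{\max}$.

Consider a subsequence along which $\mathcal I_N$ converges and the mean square of $\delta$ tends to $\nu^2$. Since $d$ and $\delta$ are bounded and deterministic, their sample correlations with $y^0$ vanish. The limits therefore satisfy
$$
p=1,\qquad V\ge\nu^2,\qquad 2ac=(1-a^2)\nu^2-1 .
$$
Both $(1-a^2)\nu^2$ and $1$ lie in $[0,\nu]$, and the range of $\delta_{\max}$ forces $a\ge7/8$. Hence $|c|\le4\nu/7$, and
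$$
pV-c^2\ge\tfrac{33}{49}\nu^2\ge\delta_{\max}^2/6 .\qquad∎
$$

**Remark 2.** Take $a\ge7/8$ and $\delta_{\max}=1/(2(1-a))$ in (a). The determinant can then be improved by a factor of at least $1/(144\,T(1-a))$. Constant efficiency thus requires a horizon of the order of the time constant $1/(1-a)$.

**Remark 3.** Coin tosses that are each held for $J$ samples give
$$
\lim_{t\to\infty}c_t=\frac1J\sum_{j=0}^{J-1}\frac{1-a^j}{1-a},
$$
which tends to $(J-1)/2$ as $a\to1$. By (11), the ratio in (b) is therefore the one obtained with clock period $J=2T-1$.

## 5 Conclusion

In two classes of ARMAX loops, with a zero reference and consistent gradient estimates, the one-step D-optimal design has the same asymptotic information matrix as coin tossing. In these loops, white probing is the limit of the design rule but not of the identification problem. For coprime plants at low noise, the determinant can be improved by $\prod_i(1-|\rho_i|^2)^{-1}$, and by no more, up to constants that depend on the model order. A first-order loop shows that no fixed horizon removes the loss.

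For general controllers, or with both limits active, we have obtained bounds and examples. The exact limit of the design in those cases remains open.

## Appendix A: Proof of Theorem 3(b)

The criterion is strictly convex in the plan, so $|d_t|=1$ and $p_t\to1$. By (11), it suffices to prove the following for each $\zeta\in(0,1)$: when $a$ is close enough to 1, all limit points of $c_t$ lie within $\zeta$ of $T-1$.

Take $a$ so close to 1 that $|p_th-(T-1)|\le\zeta/2$ for large $t$. Put $\bar y=T+3T^2/\zeta$. Reversal is always feasible, so $d_t\Lambda_t\ge0$. By (13), for large $t$ and $|y_t|>\bar y$,
$$
d_t=\begin{cases}-\operatorname{sign}y_t&\text{if }c_t\ge T-1+\zeta,\\ \phantom{-}\operatorname{sign}y_t&\text{if }c_t\le T-1-\zeta.\end{cases} \tag{14}
$$

For a function $\varphi$, let $\mathcal D\varphi=\mathbb E_t[\varphi(y_{t+1})]-\varphi(y_t)$, where $\mathbb E_t$ conditions on the past up to time $t$. For fixed $a$, all moments of $y_t$ are bounded in $t$. If $\varphi$ has polynomial growth, telescoping and the martingale strong law show that the partial sums of $\mathcal D\varphi$ are $o(N)$. Any multiple of $\mathcal D\varphi$ can thus serve as $z_t$ in (12), with $\sigma=0$.

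*Upper bound.* Let $c_t\ge T-1+\zeta$. For $|y_t|>\bar y\ge4$, (14) gives $|ay_t+d_t|\le|y_t|-1$, so
$$
\mathcal Dy^4\le(|y_t|-1)^4-y_t^4+6\lambda y_t^2+3\lambda^2 .
$$
The leading term is $-4|y_t|^3$. For $|y_t|\le\bar y$, $\mathcal Dy^4$ is bounded. Hence $\mathcal Dy^4\le C_1-y_t^2$ for all $y_t$, with $C_1$ independent of $a$.

Also, $\mathcal Dy^2=-(1-a^2)y_t^2+2ad_ty_t+1+\lambda$. Once $(1-a^2)C_1\le1$, these two relations give
$$
2a\,d_ty_t\le\mathcal D\big(y^2-(1-a^2)y^4\big).
$$
Step 1 now yields $\limsup c_t\le T-1+\zeta$.

*Lower bound.* Let $c_t\le T-1-\zeta$. Define
$$
\varphi(y)=\min\{1,\exp((\bar y-|y|)/\lambda)\},\qquad \pi_0=(1-\exp(-1))\,\mathbb P(e_1\ge\bar y+\lambda),
$$
and put $C_2=(\bar y+T)/\pi_0$, which is independent of $a$. Take $a$ so close to 1 that $1/(2(1-a))\ge\bar y+C_2+T$. There are three cases.

- If $|y_t|\le\bar y$, then $\varphi(y_t)=1$. By symmetry of the noise, $\mathbb P_t(|y_{t+1}|\ge\bar y+\lambda)\ge\mathbb P(e_1\ge\bar y+\lambda)$. Hence $\mathcal D\varphi\le-\pi_0$, while $d_ty_t\ge-\bar y$.
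- If $\bar y<|y_t|\le1/(2(1-a))$, then $d_ty_t=|y_t|\ge T$ by (14). The Gaussian moment generating function gives
$$
\mathbb E_t\varphi(y_{t+1})\le\varphi(y_t)\exp\Big(\frac{(1-a)|y_t|-1/2}{\lambda}\Big)\le\varphi(y_t).
$$
- If $|y_t|>1/(2(1-a))$, then $d_ty_t=|y_t|\ge C_2+T$ and $\mathcal D\varphi\le1$.

In every case, $d_ty_t\ge T+C_2\mathcal D\varphi$. Applying Step 1 to $-c_t$ yields $\liminf c_t\ge T-1-\zeta$. ∎
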